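\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The generalized entropy ergodic theorem: stability and limit sets]
{The Generalized Entropy Ergodic Theorem for Finite Nonhomogeneous Hidden
Markov Chains: a Stability Criterion and Limit Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $f_n$ be the entropy density of a nonconstant function of a finite
nonhomogeneous Markov chain, taken over distinct windows $[a_n,a_n+\phi(n)]$
with $\phi(n)\to\infty$. Let $\kappa$ be the abscissa of convergence of
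$\sum_n e^{-s\phi(n)}$. Given any sequence of stochastic matrices, consider all
chains whose transition matrices approach it in the Ces\`aro sense along the
windows. We prove that these chains all obey the almost-everywhere entropy
ergodic theorem, with a common centering, if and only if $\kappa=0$ and an
explicit entropy oscillation $\Delta$ vanishes. For $\mathcal L_1$ convergence
the criterion is $\Delta=0$ alone. When the matrices approach one irreducible
matrix, we also treat $\kappa>0$. We find $\liminf f_n$ for every $\kappa$, the
limit set of the pair frequencies for finite $\kappa$, and the limit set of
$f_n$ for $\kappa$ up to a critical value. Above that value we find the best
upper bound for $\limsup f_n$ that holds for all such chains.
\end{abstract}

\keywords{Nonhomogeneous Markov chains; hidden Markov chains; generalized
entropy ergodic theorem; delayed sums; Erd\H os--R\'enyi law}
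\subjclass[2020]{60F15, 60J10, 94A17}
\maketitle

\section{\bf Introduction}

We first fix the notation. Let $(\xi_n)_{n=0}^\infty$ be a nonhomogeneous Markov
chain on $\X=\{1,\dots,b\}$. The step from time $k-1$ to time $k$ is governed by
the matrix $P_k=(p_k(i,j))$, and $\mu_k$ is the law of $\xi_k$. Fix a
nonconstant map $\Phi$ of $\X$ onto a set $\Y$, number the states so that
$\Phi(1)\ne\Phi(2)$, and put $\eta_n=\Phi(\xi_n)$. The identity map gives the
chain itself. After enlarging the state space, this setting also contains
finite chains of higher order, and finite hidden Markov models with
time-dependent emission probabilities.

Let $a_n\ge0$ and $\phi(n)\ge1$ be integers with $\phi(n)\to\infty$. We call
$[a_n,a_n+\phi(n)]$ the $n$th window. A window can be repeated only finitely
often, and deleting repetitions does not affect limit points, so \emph{the
windows are always assumed to be distinct}. Write
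$\eta_{a,L}=(\eta_a,\dots,\eta_{a+L})$, and similarly $\xi_{a,L}$, and let
$p(\cdot)$ be the probability function of $\eta_{a,L}$. The generalized entropy
density is
\begin{equation}\label{f}
f_n=-\frac1{\phi(n)}\log p(\eta_{a_n,\phi(n)}).
\end{equation}
The abundance of short windows is measured by
\begin{equation}\label{kappa}
\kappa=\inf\Big\{s>0:\sum_{n}e^{-s\phi(n)}<\infty\Big\}\in[0,\infty].
\end{equation}
Put $\|A\|=\sum_{i,j}|A(i,j)|$. For a sequence $\cQ=(Q_k)_{k\ge1}$ of stochastic
matrices, let $\cC(\cQ)$ be the class of all chains on $\X$, with any initial
distribution, such that
\begin{equation}\label{ces}
\lim_n\frac1{\phi(n)}\sum_{k=a_n+1}^{a_n+\phi(n)}\|P_k-Q_k\|=0.
\end{equation}
If $Q_k=P$ for all $k$, we write $\cC(P)$.

\medskip

For stationary ergodic sources and the windows $[0,n]$, the convergence of $f_n$
is the theorem of Shannon, McMillan and Breiman; see Algoet and Cover
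\cite{AC}. For the same windows, Yang \cite{Y} treated nonhomogeneous chains
with an irreducible Ces\`aro limit, Yang and Liu \cite{YL} treated chains of
higher order, and Zhong, Yang and Liang \cite{ZYL} treated asymptotic circular
chains. Among results for stationary sources, we mention the moving average
version of Nair \cite{N} and the exponential rates of Marton and Shields
\cite{MS}.

Our starting point is the theorem of Wang and Yang \cite{WY}. Suppose that
$\Phi$ is the identity, that $P$ is irreducible and that $\kappa=0$. They proved
that for every chain in $\cC(P)$, $f_n$ tends a.e.\ and in $\mathcal L_1$ to the
entropy rate of $P$, and that the frequencies of states and of pairs tend to
their stationary values. Further theorems on delayed sums and equipartition for
finite nonhomogeneous chains are due to Hu and Wang \cite{HW}. Dong, Ding and
Yao \cite{DDY} proved strong laws for delayed sums of hidden nonhomogeneous
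chains.

The case $\kappa>0$ belongs to another line of work. For independent variables,
Shepp \cite{S} and Erd\H os and R\'enyi \cite{ER} showed that extreme averages
over windows of logarithmic length are determined by large deviations; the use
of the series in Eq.~\eqref{kappa} goes back to Shepp. Versions for stationary
dependent processes can be found in Comets \cite{C} and in Haydn and Nicol
\cite{HN}. Dietz and Sethuraman \cite{DS} studied large deviations of additive
functionals when $P_k\to P$.

\medskip

We improve the theorem of \cite{WY} in two ways. First, we drop the limit
matrix, irreducibility, and the Markov property of the observed process, and
obtain a necessary and sufficient condition. For $w\in\Y^m$, let $p_{k,m}(w|i)$
be the probability that $(\eta_{k+1},\dots,\eta_{k+m})=w$ when the chain is
started from $i$ at time $k$. It is defined for every $i$ by
$P_{k+1},\dots,P_{k+m}$. Put
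\begin{align*}
H_{k,m}(i)&=-\sum_wp_{k,m}(w|i)\log p_{k,m}(w|i),\\
Z_{k,m}(q,i)&=\sum_wp_{k,m}(w|i)^q\qquad(q>0).
\end{align*}
A superscript $\cQ$ means that these quantities are computed from $\cQ$. For a
constant sequence $P$ we write $p^P_m$, $H^P_m$ and $Z^P_m$. Let
$B_{n,m}=\{a_n+lm:0\le l<\lfloor\phi(n)/m\rfloor\}$, and define
\begin{gather}
\overline h_{n,m}=\frac1{\phi(n)}\sum_{k\in B_{n,m}}\max_iH^{\cQ}_{k,m}(i),
\qquad
\underline h_{n,m}=\frac1{\phi(n)}\sum_{k\in B_{n,m}}\min_iH^{\cQ}_{k,m}(i),
\notag\\
\Delta_m=\limsup_n(\overline h_{n,m}-\underline h_{n,m}),\qquad
\Delta=\limsup_m\Delta_m.\label{Delta}
\end{gather}
Thus $\Delta$ measures how much the entropy per symbol of a long block depends
on the state from which it starts. Theorem~\ref{T1} says that one deterministic
sequence $(h_n)$ satisfies $f_n-h_n\to0$ a.e.\ for all chains in $\cC(\cQ)$ if
and only if $\Delta=\kappa=0$.

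Second, for an irreducible limit $P$ we drop the condition $\kappa=0$.
Theorem~\ref{T2} gives the limit set of the pair frequencies for finite
$\kappa$. It also shows that for $\kappa$ up to a critical value $\kappa_c$, the
limit points of $f_n$ fill an interval determined by R\'enyi entropy rates. For
$\kappa>\kappa_c$ it gives the lower limit, and the best bound over $\cC(P)$ for
the upper limit. When $\Phi$ is the identity, $\kappa_c$ is exactly the point
beyond which $P$ and $\kappa$ cease to determine the upper limit. Neither
theorem assumes aperiodicity or positivity of the entries. We know of no earlier
form of either theorem for these classes of chains, even when $\Phi$ is the
identity.

\medskip

As in \cite{WY}, our upper estimates come from exponential moments and the
Borel--Cantelli lemma. For a hidden chain, however, $\phi(n)f_n$ is not a
delayed sum of functions of two states. We compare it with a delayed sum by
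revealing the hidden state once in every $m$ steps. Conditioning on a hidden
state is the device behind the entropy bounds of Birch \cite{B}, and the
comparison uses likelihood ratios as in \cite{AC}. A related block factorization
for stationary measures was obtained by Grondin \cite{G}. Necessity is proved by
restarting the chain at sparse times. For the limit sets we use exponential
tilting, the disjoint windows argument of Erd\H os and R\'enyi, and a
differentiability theorem of Feng and Lau \cite{FL}.

Section 2 contains the auxiliary estimates. The two theorems and their
corollaries are stated and proved in Section 3.

\section{\bf Some lemmas}

A window carries at most $b^{\phi(n)+1}$ words. Hence, for every chain,
\begin{equation}\label{ui}
\PP(f_n>2\log b+x)\le b^{\phi(n)+1}e^{-\phi(n)(2\log b+x)}\le e^{-x}
\qquad(x\ge0).
\end{equation}
In particular $(f_n)$ is uniformly integrable, as was shown in
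\cite[Lemma 3]{WY}. The first lemma also holds for every chain.

\begin{lem}\label{L1}
Let $a\ge0$, $L,m\ge1$ and $0<\eps\le1$. Put $J=-\log p(\eta_{a,L})$ and
$S=\sum_{0\le l<\lfloor L/m\rfloor}H_{a+lm,m}(\xi_{a+lm})$. Then
\begin{equation}\label{conc}
\PP\Big(|J-S|>L\Big(\frac{\log b}m+2\eps\Big)+m\log b\Big)
\le4b\exp\Big(-\frac{\eps^2L}{64b^m}\Big).
\end{equation}
\end{lem}

\begin{proof}
Let $u=\lceil L/m\rceil$ and $t_l=\min(a+lm,a+L)$ for $0\le l\le u$. Write a
value of $\eta_{a,L}$ as $w=(y,w_1,\dots,w_u)$, where $w_l$ occupies the times
$t_{l-1}+1,\dots,t_l$. For $x=(x_0,\dots,x_{u-1})\in\X^u$ put
\[
R(x,w)=\mathbf 1_{\{\Phi(x_0)=y\}}
\prod_{l=1}^up_{t_{l-1},\,t_l-t_{l-1}}(w_l|x_{l-1}).
\]
For each $x$ this is a probability function of $w$. Let $\gamma(x,w)$ be the
joint probability function of $(\xi_{t_0},\dots,\xi_{t_{u-1}})$ and
$\eta_{a,L}$. Then $\gamma(x,w)\le p(w)$, and the Markov property gives
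$\gamma(x,w)\le R(x,w)$. Let $T$ be $-\log R$ evaluated at these two random
vectors. Summing over the pairs with $\gamma(x,w)>0$, we get
\[
Ee^{J-T}=\sum\gamma(x,w)\frac{R(x,w)}{p(w)}\le b^u,\qquad
Ee^{T-J}=\sum\gamma(x,w)\frac{p(w)}{R(x,w)}\le b^u.
\]
Since $u\le L/m+1$, Markov's inequality yields
\begin{equation}\label{JT}
\PP\big(|J-T|>L(m^{-1}\log b+\eps)\big)\le2be^{-\eps L}.
\end{equation}

Write $T=\sum_{l=1}^uT_l$, with one term for each factor of the product. Let
$E_l$ denote conditional expectation given $\xi_0,\dots,\xi_{t_{l-1}}$, and put
$D_l=T_l-E_lT_l$. We have $T_l\ge0$ and
\[
E_lT_l=H_{t_{l-1},\,t_l-t_{l-1}}(\xi_{t_{l-1}})\in[0,m\log b].
\]
The Cauchy--Schwarz inequality gives $E_le^{T_l/2}\le b^{m/2}$, so
$E_le^{|D_l|/2}\le b^m$. Now use $e^z\le1+z+\frac12z^2e^{|z|}$ and
$z^2\le32e^{|z|/4}$. For $|s|\le1/4$ they give
\[
E_le^{sD_l}\le1+16s^2E_le^{|D_l|/2}\le\exp(16b^ms^2).
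\]
As $u\le L$, successive conditioning gives
$E\exp(s\sum_lD_l)\le\exp(16b^ms^2L)$. Taking $s=\pm\eps/(32b^m)$, we obtain
\begin{equation}\label{DD}
\PP\Big(\Big|\sum_lD_l\Big|>\eps L\Big)
\le2\exp\Big(-\frac{\eps^2L}{64b^m}\Big).
\end{equation}
Finally, $\sum_lE_lT_l$ and $S$ differ only by the term of a possible incomplete
last block, which is at most $m\log b$. So Eqs.~\eqref{JT} and \eqref{DD} imply
Eq.~\eqref{conc}.
\end{proof}

\begin{lem}\label{L2}
(a) Let $F$ be a continuous real function of $m$ stochastic matrices. If
Eq.~\eqref{ces} holds, then
\[
\lim_n\frac1{\phi(n)}\sum_{k\in B_{n,m}}
|F(P_{k+1},\dots,P_{k+m})-F(Q_{k+1},\dots,Q_{k+m})|=0.
\]
(b) If $P_k=Q_k$ except at times $k_1<k_2<\cdots$ with $k_{j+1}-k_j\to\infty$,
then Eq.~\eqref{ces} holds.
\end{lem}

\begin{proof}
The function $F$ is bounded and uniformly continuous. So for each $\eps>0$ there
is a constant $C$ such that
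\begin{equation}\label{cont}
|F(A_1,\dots,A_m)-F(A_1',\dots,A_m')|\le\eps+C\sum_{t=1}^m\|A_t-A'_t\|.
\end{equation}
Summing over the blocks proves (a). In (b), for every $d\ge1$ there is a constant
$C_d$ such that each interval of length $L$ contains at most $C_d+L/d$
exceptional times. Let $n\to\infty$ and then $d\to\infty$.
\end{proof}

\begin{lem}\label{L3}
Suppose that $\kappa>0$.

(a) There are integers $L_1<L_2<\cdots$ and finite sets of indices
$G_r\subset\{n:\phi(n)=L_r\}$ with the following properties. The windows indexed
by $G=\bigcup_rG_r$ are pairwise disjoint and do not contain $0$. Those of
$G_{r+1}$ lie to the right of those of $G_r$. For every $c<\kappa$, we have
$|G_r|\ge e^{cL_r}$ for all large $r$.

(b) Let $0<c<\kappa$, and let $A_n$ be an event determined by
$\xi_{a_n,\phi(n)}$. Suppose that, for all large $n$,
\[
\PP(A_n|\xi_{a_n}=i)\ge e^{-c\phi(n)}\quad\text{whenever }
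\mu_{a_n}(i)\ge1/\phi(n).
\]
Then infinitely many $A_n$ occur, a.e.
\end{lem}

\begin{proof}
(a) Let $N(L)$ be the number of indices with $\phi(n)=L$. If $0<c'<\kappa$, then
$N(L)\ge e^{c'L}$ for infinitely many $L$. Otherwise the series in
Eq.~\eqref{kappa} would converge for all $s>c'$.

Choose $0<c_r<c'_r<\kappa$ with $c_r\to\kappa$. Suppose that the windows already
selected lie in $[0,M]$, and take a large $L$ with $N(L)\ge e^{c'_rL}$. The
windows of length $L$ have distinct left endpoints. Discard those with
$a_n\le M$, and keep a most frequent residue class of $a_n$ modulo $L+1$. This
leaves at least $(e^{c'_rL}-M-1)/(L+1)$ disjoint windows, which is at least
$e^{c_rL}$ if $L$ is large enough. They define $G_r$ and $L_r$.

(b) For $n\in G_r$ we have $\PP(\mu_{a_n}(\xi_{a_n})<1/L_r)\le b/L_r$. So, with
probability at least $1-2b/L_r$, at least half of the indices in $G_r$ satisfy
$\mu_{a_n}(\xi_{a_n})\ge1/L_r$. For large $r$ this implies
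$\sum_{n\in G_r}\PP(A_n|\xi_{a_n})\ge1/2$. Events whose probabilities tend to one
occur infinitely often a.e. By the Markov property it follows that
\[
\sum_{n\in G}\PP(A_n|\xi_0,\dots,\xi_{a_n})=\infty\quad a.e.
\]
Order the windows of $G$ from left to right. Each $A_n$ is decided before the
next window begins, so L\'evy's conditional Borel--Cantelli lemma applies.
\end{proof}

In the rest of this section, $P=(p(i,j))$ is irreducible, $\pi$ is its
stationary distribution, and $\theta$ is its smallest positive entry. We denote
by $H$ the entropy rate of $(\eta_n)$ under the stationary chain with matrix $P$.

We use the following result of Feng and Lau \cite[Theorem 3.3]{FL}. If $M_y$,
$y\in\Y$, are nonnegative $b\times b$ matrices whose sum is irreducible, then
\begin{equation}\label{FLeq}
\lim_m\frac1m\log\sum_{y_1,\dots,y_m}\|M_{y_1}\cdots M_{y_m}\|^q
\end{equation}
exists and is a differentiable function of $q>0$.

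\begin{lem}\label{L4}
(a) For $q>0$, the limit $\psi(q)=\lim_mm^{-1}\log Z^P_m(q,i)$ exists and does
not depend on $i$. The function $\psi$ is convex and continuously
differentiable, with $\psi(1)=0$, $\psi'(1)=-H$ and $\log\theta\le\psi'\le0$.

(b) For every chain in $\cC(P)$, every $q>0$ and every $i\in\X$,
\[
\lim_n\frac1{\phi(n)}\log Z_{a_n,\phi(n)}(q,i)=\psi(q).
\]
\end{lem}

\begin{proof}
Write $\overline Z$ and $\underline Z$ for the maximum and the minimum of $Z$
over the initial state.

(a) Any state $j$ can be reached from $i$ along a path of length $t\le b$ and of
probability at least $\theta^b$. Also, a word is no more probable than its
prefixes. Therefore
\[
\theta^{bq}Z^P_m(q,j)\le Z^P_{m+t}(q,i)\le b^bZ^P_m(q,i),
\]
and $\overline Z{}^P_m/\underline Z{}^P_m$ is bounded in $m$. Take
$M_y(i,j)=p(i,j)\mathbf 1_{\{\Phi(j)=y\}}$. Then $\sum_yM_y=P$ and
$\|M_{y_1}\cdots M_{y_m}\|=\sum_ip^P_m(y_1\cdots y_m|i)$. So the sum in
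Eq.~\eqref{FLeq} lies between $\overline Z{}^P_m$ and
$b^{q+1}\overline Z{}^P_m$. This proves existence and differentiability.

The functions $m^{-1}\log Z_m^P(\cdot,i)$ are convex and vanish at $1$. Hence
$\psi$ is convex, $\psi(1)=0$, $\psi'$ is continuous, and the derivatives of
these functions converge to $\psi'$. These derivatives lie in $[\log\theta,0]$,
because every nonzero $p^P_m(w|i)$ is at least $\theta^m$. At $q=1$ they equal
$-H^P_m(i)/m$. Finally, $\sum_i\pi_iH^P_m(i)$ differs by at most $\log b$ from
the entropy of $m$ consecutive stationary outputs. Thus $\psi'(1)=-H$.

(b) For $v\in\Y^m$ and $w\in\Y^{m'}$, the Markov property gives
\[
p_{k,m+m'}(vw|i)=\sum_j\alpha_j\,p_{k+m,m'}(w|j),
\]
where the numbers $\alpha_j\ge0$ do not depend on $w$ and have sum
$p_{k,m}(v|i)$. For a lower bound keep only a largest $\alpha_j$, which is at
least $p_{k,m}(v|i)/b$. For an upper bound replace $p_{k+m,m'}(w|j)$ by its
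maximum over $j$. Taking $q$th powers and summing, we get
\begin{equation}\label{mult}
b^{-q}\underline Z_{k,m}\underline Z_{k+m,m'}\le\underline Z_{k,m+m'}
\le\overline Z_{k,m+m'}\le b\,\overline Z_{k,m}\overline Z_{k+m,m'}.
\end{equation}
Moreover $|\log Z_{k,m}(q,i)|\le|1-q|m\log b$, and $\log Z_{k,m}(q,i)$ is a
continuous function of $P_{k+1},\dots,P_{k+m}$ because $q>0$.

Cut the $n$th window into blocks of length $m$ and one shorter block. By
Eq.~\eqref{mult} and Lemma~\ref{L2}(a), all limit points of
$\phi(n)^{-1}\log Z_{a_n,\phi(n)}(q,i)$ lie between
$m^{-1}\log(b^{-q}\underline Z{}^P_m)$ and $m^{-1}\log(b\overline Z{}^P_m)$. Let
$m\to\infty$.
\end{proof}

By Lemma~\ref{L4}, the following limits are finite:
\[
\psi(0)=\lim_{q\downarrow0}\psi(q),\qquad
x_0=-\lim_{q\downarrow0}\psi'(q),\qquad
x_\infty=-\lim_{q\to\infty}\psi'(q).
\]
We have $x_\infty\le H\le x_0$, and every point of $(x_\infty,x_0)$ is a value of
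$-\psi'$. Put
\[
I(x)=\sup_{q>0}\{(1-q)x-\psi(q)\}.
\]
This function is convex and nonnegative. The expression in braces is concave in
$q$, with derivative $-x-\psi'(q)$. Hence
\begin{equation}\label{I}
I(x)=\begin{cases}(1-q)x-\psi(q),&\text{if }x=-\psi'(q),\\
x-\psi(0),&\text{if }x\ge x_0.\end{cases}
\end{equation}
In particular $I(H)=0$.

\begin{lem}\label{L5}
Consider a chain in $\cC(P)$. Let $q>0$, $x=-\psi'(q)$ and $\eps>0$. Write
$L=\phi(n)$, and let $\Gamma_n(i)$ be the set of $w\in\Y^L$ such that
\[
e^{-(x+\eps)L}\le p_{a_n,L}(w|i)\le\max_jp_{a_n,L}(w|j)\le e^{-(x-\eps)L}.
\]
Then, for all large $n$ and all $i\in\X$,
\[
\sum_{w\in\Gamma_n(i)}p_{a_n,L}(w|i)\ge e^{-(I(x)+\eps)L}.
\]
\end{lem}

\begin{proof}
We omit the subscripts $a_n,L$. Put $\bar p(w)=\max_jp(w|j)$, and consider the
probability function $\lambda(w)=p(w|i)^q/Z(q,i)$. Choose $0<\delta<\eps$ with
$|1-q|\delta<\eps$. For $0<t<q$, Markov's inequality gives
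\begin{align*}
\lambda\{w:p(w|i)<e^{-(x+\delta)L}\}
&\le e^{-t(x+\delta)L}\,\frac{Z(q-t,i)}{Z(q,i)},\\
\lambda\{w:\bar p(w)>e^{-(x-\delta)L}\}
&\le e^{t(x-\delta)L}\,\frac{\sum_jZ(q+t,j)}{Z(q,i)}.
\end{align*}
By Lemma~\ref{L4}(b), the two bounds have the exponential rates
\[
\psi(q-t)-\psi(q)-t(x+\delta)\quad\text{and}\quad
\psi(q+t)-\psi(q)+t(x-\delta).
\]
Both rates are $-t\delta+o(t)$ as $t\downarrow0$, so they are negative for small
$t$. The words outside the two sets therefore have $\lambda$-measure tending to
one. Each such word belongs to $\Gamma_n(i)$ and, by Eq.~\eqref{I}, satisfies
\[
p(w|i)=\lambda(w)Z(q,i)p(w|i)^{1-q}
\ge\lambda(w)e^{-(I(x)+|1-q|\delta+o(1))L},
\]
uniformly in $w$. Summing over these words completes the proof.
\end{proof}

The last lemma concerns the pair frequencies
\[
\nu_n(i,j)=\frac1{\phi(n)}\sum_{k=a_n+1}^{a_n+\phi(n)}
\mathbf 1_{\{\xi_{k-1}=i,\ \xi_k=j\}}.
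\]
Let $\cM_P$ be the set of probability measures $\nu$ on $\X\times\X$ that vanish
where $p(i,j)=0$ and have two equal marginals, denoted by $\bar\nu$. Put
\[
D(\nu)=\sum_{i,j}\nu(i,j)\log\frac{\nu(i,j)}{\bar\nu(i)p(i,j)}
\qquad(\nu\in\cM_P),
\]
where terms with $\nu(i,j)=0$ are zero, and put $D=\infty$ outside $\cM_P$. The
only zero of $D$ is $\nu^*(i,j)=\pi_ip(i,j)$.

For $g:\X\times\X\to\mathbb R$, let $\Lambda(g)$ be the logarithm of the Perron
eigenvalue of $(p(i,j)e^{g(i,j)})$. It is classical that $\Lambda$ is finite and
differentiable, and that its Legendre transform is $D$
\cite[Sections 3.1.1 and 3.1.3]{DZ}. In particular $D$ is convex and lower
semicontinuous. The next lemma carries the standard argument over to
condition~\eqref{ces}; compare \cite{DS}.

\begin{lem}\label{L6}
Consider a chain in $\cC(P)$, and let $\PP_{n,i}$ be its law when it is started
from $i$ at time $a_n$. For every $i$, every closed set $F$ and every open set
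$O$,
\begin{align*}
\limsup_n\frac1{\phi(n)}\log\PP_{n,i}(\nu_n\in F)&\le-\inf_FD,\\
\liminf_n\frac1{\phi(n)}\log\PP_{n,i}(\nu_n\in O)&\ge-\inf_OD.
\end{align*}
\end{lem}

\begin{proof}
Fix $g$, and let $v$ be a positive right Perron eigenvector of
$(p(i,j)e^{g(i,j)})$. Define $\delta_k(i)$ by
\[
\sum_jp_k(i,j)e^{g(i,j)}v_j=e^{\Lambda(g)+\delta_k(i)}v_i.
\]
The left side is linear in $P_k$ and is bounded below by a positive constant.
Hence $|\delta_k(i)|\le C\|P_k-P\|$, with $C$ depending only on $g$ and $P$.
Iterating this identity over the window and using Eq.~\eqref{ces}, we find
\[
\lim_n\frac1{\phi(n)}\log E_{n,i}\,e^{\phi(n)\langle g,\nu_n\rangle}=\Lambda(g).
\]
When such a limit is finite and differentiable everywhere, the G\"artner--Ellis
theorem \cite[Theorem 2.3.6]{DZ} gives both bounds, with the Legendre transform
of the limit as rate function.
\end{proof}

\section{\bf The Main Results}

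We begin with the criterion for an arbitrary sequence of matrices, and then turn
to the limit sets.

\begin{thm}\label{T1}
Let $\cQ$ be any sequence of stochastic matrices on $\X$, let $\Phi$ be
nonconstant, and let the windows be distinct with $\phi(n)\to\infty$. Define
$f_n$, $\kappa$ and $\Delta$ by Eqs.~\eqref{f}, \eqref{kappa} and \eqref{Delta}.

(i) There is a real sequence $(h_n)$ such that $f_n-h_n\to0$ in $\mathcal L_1$
for every chain in $\cC(\cQ)$ if and only if $\Delta=0$.

(ii) There is a real sequence $(h_n)$ such that $f_n-h_n\to0$ a.e.\ for every
chain in $\cC(\cQ)$ if and only if $\Delta=0$ and $\kappa=0$.

(iii) If $\kappa=0$, then
\[
\inf_{(h_n)}\ \sup_{\cC(\cQ)}\ \operatorname*{ess\,sup}_\omega\
\limsup_n|f_n(\omega)-h_n|=\frac\Delta2 .
\]
When the condition in (i) or (ii) holds, one may take $h_n=Ef_n$, computed for
any one chain in $\cC(\cQ)$.
\end{thm}

\begin{rem}
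Like the theorem of \cite{WY}, Theorem~\ref{T1} gives one conclusion for all
chains satisfying Eq.~\eqref{ces}, and necessity is meant in this sense. A single
chain may have the equipartition property although $\Delta>0$. This happens, for
instance, for a homogeneous chain started inside one of two closed irreducible
classes with different entropy rates. A converse for individual chains is given
in Corollary~\ref{C3}.
\end{rem}

\begin{proof}
\emph{Sufficiency.} Put
\[
c_{n,m}=\frac{\overline h_{n,m}+\underline h_{n,m}}2,\qquad
e_m=\frac{\Delta_m}2+\frac{\log b}m .
\]
Fix $m$ and a chain in $\cC(\cQ)$. Each $H_{k,m}(i)$ is a continuous function of
$P_{k+1},\dots,P_{k+m}$. So Lemma~\ref{L2}(a) gives
\[
\underline h_{n,m}-o(1)\le\frac1{\phi(n)}\sum_{k\in B_{n,m}}H_{k,m}(\xi_k)
\le\overline h_{n,m}+o(1),
\]
with deterministic error terms. By Lemma~\ref{L1}, for $0<\eps\le1$ and all large
$n$,
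\[
\PP(|f_n-c_{n,m}|>e_m+3\eps)\le4b\exp\Big(-\frac{\eps^2\phi(n)}{64b^m}\Big).
\]
Since $0\le c_{n,m}\le\log b$, uniform integrability gives
\begin{equation}\label{mean}
\limsup_nE|f_n-c_{n,m}|\le e_m.
\end{equation}
If $\kappa=0$, the Borel--Cantelli lemma also gives
\begin{equation}\label{ae}
\limsup_n|f_n-c_{n,m}|\le e_m\quad a.e.
\end{equation}
Letting $m\to\infty$ proves the inequality $\le$ in (iii).

Let $h_n$ be the mean of $f_n$ for one fixed chain in $\cC(\cQ)$. By
Eq.~\eqref{mean}, $\limsup_n|h_n-c_{n,m}|\le e_m$. Thus Eqs.~\eqref{mean} and
\eqref{ae} remain true with $h_n$ in place of $c_{n,m}$ and $2e_m$ in place of
$e_m$. If $\Delta=0$, then $e_m\to0$. This proves sufficiency in (i) and (ii),
and the last assertion.

\medskip

\emph{Necessity of $\Delta=0$.} Choose integers $m_j\ge2$ with $m_j\to\infty$ and
$\Delta_{m_j}\to\Delta$. Starting with $M_0=0$, choose successively increasing
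indices $n_j$ such that
\[
\phi(n_j)\ge j(M_{j-1}+m_j),\qquad
\overline h_{n_j,m_j}-\underline h_{n_j,m_j}\ge\Delta_{m_j}-1/j,
\]
and put
\[
M_j=a_{n_j}+\phi(n_j),\qquad K_j=\{k\in B_{n_j,m_j}:k\ge M_{j-1}+m_j\}.
\]
For $k\in K_j$, let $i_k^+$ maximize and $i_k^-$ minimize
$H^{\cQ}_{k,m_j}(\cdot)$. Let $P_k^\pm$ be the matrix that sends every state to
$i_k^\pm$. At all times outside $\bigcup_jK_j$ let $P_k^\pm=Q_k$. We have
$K_j\subset[M_{j-1}+m_j,M_j]$, and the points of $K_j$ are $m_j$ apart. By
Lemma~\ref{L2}(b), the two chains so defined, with any initial distribution,
belong to $\cC(\cQ)$. Denote their expectations by $E^\pm$.

Under either chain the words $(\eta_{k+1},\dots,\eta_{k+m_j-1})$, $k\in K_j$, are
independent. The word indexed by $k$ has entropy $H^{\cQ}_{k,m_j-1}(i_k^\pm)$,
which is within $\log b$ of $H^{\cQ}_{k,m_j}(i_k^\pm)$. There are at most
$\phi(n_j)/m_j$ such words. They cover all positions of the window except at most
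\[
\phi(n_j)/m_j+M_{j-1}+3m_j+1=o(\phi(n_j)).
\]
The blocks indexed by $B_{n_j,m_j}\setminus K_j$ have total length at most
$M_{j-1}+2m_j$, which is also $o(\phi(n_j))$. Now $\phi(n)Ef_n$ is the entropy of
$\eta_{a_n,\phi(n)}$, and adding one symbol to a word raises its entropy by an
amount in $[0,\log b]$. Hence
\[
E^+f_{n_j}=\overline h_{n_j,m_j}+o(1),\qquad
E^-f_{n_j}=\underline h_{n_j,m_j}+o(1),
\]
and so
\begin{equation}\label{gap}
\limsup_n(E^+f_n-E^-f_n)\ge\Delta.
\end{equation}
For any $(h_n)$, one of the two chains therefore has
$\limsup_nE|f_n-h_n|\ge\Delta/2$. This proves necessity in (i).

Suppose next that $\limsup_n|f_n-h_n|\le c$ a.e.\ for a finite constant $c$. Then
$(h_n)$ is bounded by Eq.~\eqref{ui}, and uniform integrability gives
$\limsup_nE|f_n-h_n|\le c$. This proves the inequality $\ge$ in (iii), and the
necessity of $\Delta=0$ in (ii).

\medskip

\emph{Necessity of $\kappa=0$.} Suppose that $\kappa>0$, and take $G$ from
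Lemma~\ref{L3}(a). Given numbers $\beta_n\in(0,1]$, $n\in G$, let every row of
$P_{a_n}$ be $(\beta_n,1-\beta_n,0,\dots,0)$ for $n\in G$, and let $P_k=Q_k$ at
all other times. We call this the \emph{restarted chain} with weights $\beta_n$.
It belongs to $\cC(\cQ)$ by Lemma~\ref{L2}(b), and its segments
$\xi_{a_n,\phi(n)}$, $n\in G$, are independent. Since $\Phi(1)\ne\Phi(2)$, on the
event $\{\xi_{a_n}=1\}$ we have
\begin{equation}\label{restart}
f_n=-\frac{\log\beta_n}{\phi(n)}+U_n,\qquad
U_n=-\frac1{\phi(n)}\log p^{\cQ}_{a_n,\phi(n)}(\eta_{a_n+1,\phi(n)-1}|1).
\end{equation}
The conditional law of $U_n$ given this event does not depend on the weights.

Assume that $(h_n)$ has the property in (ii), and fix $0<c<\kappa$. The weights
$\beta_n=1$ show that $\PP(U_n\ge h_n-c/2\,|\,\xi_{a_n}=1)\to1$ along $G$. For
the weights $\beta_n=e^{-c\phi(n)}$, Eq.~\eqref{restart} then gives
\[
\PP(f_n\ge h_n+c/2)\ge\tfrac12e^{-c\phi(n)}
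\]
for all large $n\in G$. These events are independent, and
$\sum_{n\in G}e^{-c\phi(n)}=\infty$ by Lemma~\ref{L3}(a). So infinitely many of
them occur a.e., which contradicts $f_n-h_n\to0$.
\end{proof}

Eqs.~\eqref{mean} and \eqref{gap} also show that
\begin{equation}\label{finite}
\Delta\le\Delta_m+\frac{2\log b}m\qquad(m\ge1).
\end{equation}
In particular $\Delta=\lim_m\Delta_m$.

For a constant sequence the criterion can be evaluated. If $C$ is a closed
irreducible class of a stochastic matrix $P$, let $\pi^C$ be its stationary
distribution. Let $H(C)$ be the entropy rate of $(\eta_n)$ under the
corresponding stationary chain. When $\Phi$ is the identity,
$H(C)=-\sum_{i,j}\pi_i^Cp(i,j)\log p(i,j)$.

\begin{cor}\label{C1}
Let $P$ be any stochastic matrix, and let $Q_k=P$ for all $k$. Then
$\Delta=\max_CH(C)-\min_CH(C)$. The sequence $f_n$ converges a.e.\ to one and
the same constant for all chains in $\cC(P)$ if and only if $\kappa=0$ and all
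the $H(C)$ are equal. The limit is then their common value. For $\mathcal L_1$
convergence the same holds without the condition $\kappa=0$.
\end{cor}

\begin{proof}
For any sequence $\cQ$ and $1\le t<m$ we have
\begin{equation}\label{shift}
0\le H^{\cQ}_{k,m}(i)-\sum_j(Q_{k+1}\cdots Q_{k+t})(i,j)\,H^{\cQ}_{k+t,m-t}(j)
\le t\log b.
\end{equation}
Indeed, the sum is the conditional entropy of $(\eta_{k+1},\dots,\eta_{k+m})$
given $(\xi_{k+1},\dots,\xi_{k+t})$, and the latter vector has entropy at most
$t\log b$. Since also $0\le H^P_m(j)-H^P_{m-t}(j)\le t\log b$, we get
\[
\Big|H^P_m(i)-\sum_jP^t(i,j)H^P_m(j)\Big|\le t\log b .
\]
The averages $T^{-1}\sum_{t=1}^TP^t(i,\cdot)$ tend to $\sum_C\alpha_{iC}\pi^C$,
where $\alpha_{iC}$ is the probability of absorption in $C$ from $i$. As in
Lemma~\ref{L4}, $m^{-1}\sum_j\pi^C_jH^P_m(j)\to H(C)$. Average the last display
over $t\le T$, divide by $m$, and let $m\to\infty$ and then $T\to\infty$. This
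gives
\begin{equation}\label{rate}
\lim_m\frac1mH^P_m(i)=\sum_C\alpha_{iC}H(C).
\end{equation}
The formula for $\Delta$ follows. If all the $H(C)$ are equal, then
$\lim_m\lim_nc_{n,m}$ is their common value. The remaining assertions follow from
Theorem~\ref{T1} and Eqs.~\eqref{mean} and \eqref{ae}.
\end{proof}

The next corollary gives three cases in which the matrices need not converge.
Case (b) extends the equipartition theorem of \cite{ZYL} to hidden chains and
moving windows. We write $\tau(Q)=\frac12\max_{i,i'}\sum_j|Q(i,j)-Q(i',j)|$ for
Dobrushin's coefficient. If $Q$ has only one closed irreducible class $C$, we
write $H(Q)$ for $H(C)$.

\begin{cor}\label{C2}
Suppose that one of the following conditions holds.

(a) $\sup_k\tau(Q_{k+1}\cdots Q_{k+d})<1$ for some $d\ge1$.

(b) $Q_{k+d}=Q_k$ for some $d\ge1$ and all $k$, and $Q_1\cdots Q_d$ has only one
closed irreducible class.

(c) All $Q_k$ lie in a compact set $\mathcal K$ of stochastic matrices, each with
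only one closed irreducible class, and
$\sum_{k=a_n+1}^{a_n+\phi(n)}\|Q_{k+1}-Q_k\|=o(\phi(n))$.

\noindent Then, for every chain in $\cC(\cQ)$, $f_n-Ef_n\to0$ in $\mathcal L_1$,
and also a.e.\ if $\kappa=0$. In case (b), $Ef_n$ tends to a constant that
depends only on $\cQ$ and $\Phi$. In case (c),
\[
Ef_n=\frac1{\phi(n)}\sum_{k=a_n+1}^{a_n+\phi(n)}H(Q_k)+o(1).
\]
\end{cor}

\begin{proof}
(a) Let $\rho<1$ be the supremum. Since $\tau$ is submultiplicative,
Eq.~\eqref{shift} with $t=sd<m$ shows that the oscillation of
$H^{\cQ}_{k,m}(\cdot)$ is at most $(sd+\rho^sm)\log b$. So
$\Delta\le\rho^s\log b$ for every $s$, and Theorem~\ref{T1} applies.

(b) Consider the homogeneous chain on $(\mathbb Z/d\mathbb Z)\times\X$ that moves
from $(s,i)$ to $(s+1,j)$ with probability $Q_{s+1}(i,j)$, and has output
$\Phi(i)$ at $(s,i)$. Each of its closed irreducible classes meets
$\{0\}\times\X$ in a nonempty closed set of $Q_1\cdots Q_d$. Any two such sets
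intersect, so there is only one class. By Eq.~\eqref{rate} for this chain,
$H^{\cQ}_{k,m}(i)/m$ tends to a constant, uniformly in $k$ and $i$. Hence
$\Delta=0$, and Eq.~\eqref{mean} identifies $\lim_nEf_n$ with this constant.

(c) On $\mathcal K$ define the continuous functions
\[
u_m(Q)=\frac{\max_iH^Q_m(i)+\log b}m,\qquad v_m(Q)=\frac{\min_iH^Q_m(i)}m .
\]
Conditioning on $\xi_m$ gives
\[
H^Q_m(i)+\min_jH^Q_m(j)\le H^Q_{2m}(i)\le H^Q_m(i)+\log b+\max_jH^Q_m(j).
\]
Together with Eq.~\eqref{rate}, this shows that $u_m(Q)\downarrow H(Q)$ and
$v_m(Q)\uparrow H(Q)$ along the powers of $2$. By Dini's theorem,
$\rho_m=\sup_{\mathcal K}(u_m-v_m)$ tends to $0$ along these powers.

Fix such an $m$. Eq.~\eqref{cont} and the hypothesis on $\|Q_{k+1}-Q_k\|$ give
\[
\sum_{k\in B_{n,m}}\ \sum_{t=k+1}^{k+m}
\max_i|H^{\cQ}_{k,m}(i)-H^{Q_t}_m(i)|=o(\phi(n)).
\]
So $\overline h_{n,m}$ and $\underline h_{n,m}$ are both within $\rho_m+o(1)$ of
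the average of $H(Q_k)$ over the window. Eq.~\eqref{finite} gives $\Delta=0$, and
Eq.~\eqref{mean} gives the formula for $Ef_n$.
\end{proof}

We now return to an irreducible limit $P$ and allow every value of $\kappa$. With
the notation of Section 2, put
\begin{equation}\label{Hpm}
H^-(\kappa)=\sup_{q>1}\frac{\psi(q)+\kappa}{1-q},\qquad
H^+(\kappa)=\inf_{0<q<1}\frac{\psi(q)+\kappa}{1-q}
\end{equation}
for finite $\kappa$. Put also $H^-(\infty)=x_\infty$, $H^+(\infty)=\infty$, and
\[
\kappa_c=x_0-\psi(0).
\]
Let $\mathcal A$ be the random set of limit points of $(f_n)$ in $[0,\infty]$.

\begin{thm}\label{T2}
Let $P$ be irreducible, let $\Phi$ be nonconstant, and let the windows be
distinct with $\phi(n)\to\infty$.

(i) For every chain in $\cC(P)$, the set of limit points of $(\nu_n)$ is a.e.\
equal to $\{\nu\in\cM_P:D(\nu)\le\kappa\}$ if $\kappa<\infty$. It contains
$\cM_P$ a.e.\ if $\kappa=\infty$.

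(ii) For every chain in $\cC(P)$,
\begin{equation}\label{incl}
[H^-(\kappa),\min\{H^+(\kappa),x_0\}]\subset\mathcal A
\subset[H^-(\kappa),H^+(\kappa)]\quad a.e.
\end{equation}
In particular $\liminf_nf_n=H^-(\kappa)$ a.e. If $\kappa\le\kappa_c$, then
\begin{equation}\label{exact}
\mathcal A=[H^-(\kappa),H^+(\kappa)]\quad a.e.
\end{equation}

(iii) If $\kappa>\kappa_c$, then $H^+(\kappa)=\psi(0)+\kappa$, and
Eq.~\eqref{exact} holds for some chain in $\cC(P)$. If in addition $\Phi$ is the
identity, then the stationary chain with matrix $P$ satisfies
$\limsup_nf_n<H^+(\kappa)$ a.e.
\end{thm}

\begin{rem}
For $\kappa=0$ the limit sets in (i) and (ii) are $\{\nu^*\}$ and $\{H\}$. If
moreover $\Phi$ is the identity, we recover the three assertions of
\cite[Theorem 1]{WY}. The frequencies of single states are obtained by taking a
marginal of $\nu_n$.
\end{rem}

\begin{rem}
The quotient $\psi(q)/(1-q)$ is the R\'enyi entropy rate of order $q$ of the
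stationary output. Since $\kappa_c=\int_0^1(\psi'(q)+x_0)\,dq$, we have
$\kappa_c>0$ unless $\psi$ is affine on $(0,1]$. When $\Phi$ is the identity,
$e^{\psi(q)}$ is the Perron eigenvalue of $(p(i,j)^q)$. For example, let $\Phi$
be the identity, let $c>0$, and take
\[
P=\begin{pmatrix}1/3&2/3\\2/3&1/3\end{pmatrix},\qquad a_n=n,\qquad
\phi(n)=\lceil c\log(n+2)\rceil .
\]
Then $\kappa=1/c$, $\psi(q)=\log(1+2^q)-q\log3$ and $\kappa_c=\frac12\log\frac98$.
So all chains in $\cC(P)$ have the same limit set $\mathcal A$ exactly when
$c\ge2/\log\frac98$.
\end{rem}

\begin{proof}
Proof of (i). Let $\kappa<\infty$ and $\delta>0$. Let $F$ be the set of
probability measures on $\X\times\X$ at distance at least $\delta$ from
$\{D\le\kappa\}$. Since $F$ is compact and $D$ is lower semicontinuous,
$\inf_FD>\kappa$. By Lemma~\ref{L6} and Eq.~\eqref{kappa},
$\sum_n\PP(\nu_n\in F)<\infty$. Letting $\delta\downarrow0$ along a sequence, we
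see that a.e.\ all limit points lie in $\{D\le\kappa\}$. By compactness, this
settles the case $\kappa=0$.

Let $0<\kappa\le\infty$, and choose $\nu$ and $c$ with $D(\nu)<c<\kappa$. If $O$
is an open neighborhood of $\nu$, Lemma~\ref{L6} gives
$\PP_{n,i}(\nu_n\in O)\ge e^{-c\phi(n)}$ for all $i$ and all large $n$. By
Lemma~\ref{L3}(b), $\nu_n\in O$ infinitely often a.e. Apply this to a countable
dense subset of $\{D<\kappa\}$ and to balls of rational radius. The limit set is
closed, so a.e.\ it contains the closure of $\{D<\kappa\}$. Finally,
$D((1-t)\nu+t\nu^*)\le(1-t)D(\nu)$ for $0<t<1$, and $D$ is finite on $\cM_P$. So
this closure contains $\{\nu\in\cM_P:D(\nu)\le\kappa\}$.

\medskip

Proof of (ii). We write $H^\pm$ for $H^\pm(\kappa)$. For finite $\kappa$, the
definition of $I$ gives
\begin{equation}\label{level}
\{x:I(x)\le\kappa\}=[H^-,H^+].
\end{equation}
This interval contains $H$. Letting $q\to\infty$ in Eq.~\eqref{Hpm} gives
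$H^-\ge x_\infty$, and letting $q\to1$ gives $H^-(0)=H^+(0)=H$. By
Eqs.~\eqref{I} and \eqref{level}, we have $H^+\le x_0$ if $\kappa\le\kappa_c$,
and $H^+=\psi(0)+\kappa>x_0$ if $\kappa>\kappa_c$. It therefore suffices to prove
Eq.~\eqref{incl}.

For a value $(y,w)$ of $\eta_{a_n,\phi(n)}$ and a state $i$ with $\Phi(i)=y$,
\begin{equation}\label{sand}
\mu_{a_n}(i)\,p_{a_n,\phi(n)}(w|i)\le p(y,w)\le\max_jp_{a_n,\phi(n)}(w|j).
\end{equation}
By Lemma~\ref{L4}(b), it follows that for every $q>0$,
\begin{equation}\label{mgf}
Ee^{(1-q)\phi(n)f_n}=\sum_{y,w}p(y,w)^q\le b\sum_jZ_{a_n,\phi(n)}(q,j)
=e^{(\psi(q)+o(1))\phi(n)}.
\end{equation}
If $\kappa<\infty$ and $\eps>0$, then for large $n$
\[
\PP\big((1-q)f_n\ge\psi(q)+\kappa+2\eps\big)\le e^{-(\kappa+\eps)\phi(n)}.
\]
These bounds are summable. So $\limsup_n(1-q)f_n\le\psi(q)+\kappa$ a.e.,
simultaneously for all rational $q>0$. This is the second inclusion in
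Eq.~\eqref{incl}. If $\kappa=\infty$, note that $e^{-q\phi(n)f_n}$ is one term of
the sum over $(y,w)$ in Eq.~\eqref{mgf}. Thus $\liminf_nf_n\ge-\psi(q)/q$, and
the right side tends to $x_\infty$ as $q\to\infty$.

For $\kappa=0$ the first inclusion now follows, since $f_n\to H$ a.e. Let
$\kappa>0$, and let
\begin{equation}\label{dense}
x\in\{H\}\cup\big(H^-,\min\{H^+,x_0\}\big).
\end{equation}
Then $x=-\psi'(q)$ for some $q>0$. Also $I(x)<\kappa$. For finite $\kappa$ this
follows from Eq.~\eqref{level}, convexity and $I(H)=0$, and for $\kappa=\infty$
it follows from Eq.~\eqref{I}.

Take $\eps>0$ with $I(x)+\eps<\kappa$. Suppose that $\xi_{a_n}=i$, that
$\mu_{a_n}(i)\ge1/\phi(n)$, and that the next $\phi(n)$ outputs form a word in
$\Gamma_n(i)$. Then Eq.~\eqref{sand} gives
\[
x-\eps\le f_n\le x+\eps+\frac{\log\phi(n)}{\phi(n)}.
\]
By Lemma~\ref{L5}, the events $A_n=\{|f_n-x|\le2\eps\}$ satisfy the hypothesis of
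Lemma~\ref{L3}(b) with $c=I(x)+\eps$. Letting $\eps\downarrow0$ along a sequence,
we get $x\in\mathcal A$ a.e. Apply this to a countable dense subset of the set in
Eq.~\eqref{dense}. Since $\mathcal A$ is closed, the first inclusion follows.

\medskip

Proof of (iii). The formula for $H^+$ was obtained above. Let $(c_r)$ be a
sequence of rational numbers in $(0,\kappa-\kappa_c)$ that takes every such value
infinitely often. Consider the restarted chain from the proof of
Theorem~\ref{T1}, with $Q_k=P$ and with weights $\beta_n=e^{-c_r\phi(n)}$ for
$n\in G_r$.

Fix a rational $c\in(0,\kappa-\kappa_c)$, and $\eps>0$ with
$c+\kappa_c+\eps<\kappa$. Choose $q\in(0,1)$ so that $x=-\psi'(q)$ is within
$\eps$ of $x_0$. As $H\le x\le x_0$, convexity gives $I(x)\le I(x_0)=\kappa_c$.
By Eq.~\eqref{restart} and Lemma~\ref{L5} with $i=1$,
\[
\PP(|f_n-x_0-c|\le2\eps)\ge e^{-(c+\kappa_c+\eps)\phi(n)}
\]
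whenever $n\in G_r$, $c_r=c$ and $r$ is large. These events are independent, and
their probabilities have infinite sum by Lemma~\ref{L3}(a). Letting
$\eps\downarrow0$ along a sequence, we get $x_0+c\in\mathcal A$ a.e. Hence
$\mathcal A$ contains $[x_0,\psi(0)+\kappa]$ a.e. Together with
Eq.~\eqref{incl}, this proves Eq.~\eqref{exact} for this chain.

Finally, let $\Phi$ be the identity, and consider the stationary chain. Since
$\min_i\pi_i>0$, we have $\limsup_nf_n\le\log(1/\theta)$ a.e., which settles the
case $\kappa=\infty$. Let $\kappa<\infty$. For every real $q$, form the matrix
with entries $p(i,j)^q$ where $p(i,j)>0$, and with zeros elsewhere. The logarithm
of its Perron eigenvalue extends $\psi$ to a differentiable function on
$\mathbb R$, and
\[
Ee^{(1-q)\phi(n)f_n}=e^{(\psi(q)+o(1))\phi(n)}\qquad(q\in\mathbb R).
\]
The argument after Eq.~\eqref{mgf} gives
$\limsup_nf_n\le(\psi(q)+\kappa)/(1-q)$ a.e.\ for every $q<1$. At $q=0$ this
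bound equals $H^+$, and its derivative is
$\psi'(0)+\psi(0)+\kappa=\kappa-\kappa_c>0$. So it is smaller than $H^+$ for
negative $q$ close to $0$.
\end{proof}

We conclude that, apart from degenerate cases, the summability condition of
\cite{WY} is necessary for each individual chain.

\begin{cor}\label{C3}
Under the conditions of Theorem~\ref{T2}, fix any chain in $\cC(P)$. If
$\kappa=0$, then $\nu_n\to\nu^*$ and $f_n\to H$ a.e. If $\kappa>0$, then
$(\nu_n)$ diverges a.e.\ unless $P$ is a permutation matrix, and $(f_n)$ diverges
a.e.\ unless $\psi$ is affine.
\end{cor}

\begin{proof}
Only the case $\kappa>0$ needs an argument. If the irreducible matrix $P$ is not
a permutation matrix, then one of its rows has two positive entries. The uniform
measure $\nu$ on the edges of a simple cycle in the graph of $P$ then belongs to
$\cM_P$ and differs from $\nu^*$. By convexity, the points of the segment from
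$\nu^*$ to $\nu$ that are close to $\nu^*$ satisfy $D<\kappa$. They are limit
points by Theorem~\ref{T2}(i).

If $\psi$ is not affine, choose $x=-\psi'(q)\ne H$. Since $I(x)<\infty$, the
points between $H$ and $x$ that are close to $H$ satisfy $I<\kappa$. They lie in
$[x_\infty,x_0]$, so they belong to the first interval in Eq.~\eqref{incl}. Thus
$\mathcal A$ has more than one point a.e.
\end{proof}

\end{document}
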